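# Regression adjustment, mean balancing and matching as optimal simulators of unconfounded data in anticausal prediction tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounding adjustment in machine learning is usually a preprocessing step, whose output is analyzed as though it were an unconfounded sample. We determine how much data of this kind can be produced. From $n$ confounded records with $p$ features, we ask for $cn$ records that are indistinguishable in total variation from an independent sample of a target population. The mechanism is linear, with unknown coefficients and an unknown noise law, and the covariate distributions are known. We find the largest rate $c$ for every sequence of dimensions. It is given by the Loewner order when $p=o(\log n)$, by the convex order when $\log n\lesssim p=o(n)$, and by the pointwise order of measures when $p\gtrsim n$. These rates are attained, respectively, by a rerandomized regression adjustment, by mean balancing followed by regression adjustment, and by exact matching. For causality-aware counterfactual features the first rate is $1-R^2$, where $R$ is the multiple correlation between the outcome and the confounders. The usual plug-in features fail this criterion at every positive rate. For $p=o(n)$, our corrected features give every learner, linear or not, the expected loss it would have on true counterfactual data.

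## 1 Introduction

In diagnostic applications of machine learning, the disease causes the features, while variables such as age or scanner site are associated with both. Practitioners respond by regressing out these confounders or by subsampling until the classes are comparable [1]. The adjusted data then go to a learner, a cross-validation routine or a significance test, none of which accounts for the adjustment.

Chaibub Neto [2, 3] gave this step an explicit goal: to simulate the data that would have been observed had the confounders not influenced the features. He showed in [3] that his causality-aware adjustment asymptotically reproduces the counterfactual covariance between features and outcome, whereas residualization shrinks it by the factor $1-R^2$. Covariances concern linear learners, and non-linear learners were left open.

We ask when an adjusted dataset can have the same *joint distribution* as an unconfounded sample, so that every subsequent analysis is valid. We call the largest fraction of the sample size that can be delivered in this way the *yield*. Our main result computes it.

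| Number of features | Optimal method | Yield determined by |
|---|---|---|
| $p=o(\log n)$ | rerandomized regression adjustment | squares of affine functions |
| $\log n\lesssim p=o(n)$ | mean balancing, then regression adjustment | nonnegative convex functions |
| $p\gtrsim n$ | exact matching | all nonnegative functions |

Optimality is over all randomized algorithms. In particular, once $p$ is of order $n$, knowing that the mechanism is linear does not increase the yield at all.

Our criterion is Le Cam's deficiency [4], which also underlies sample amplification [5]. The closest earlier result is the comparison of linear experiments with *normal* errors by Hansen and Torgersen [6], where the Loewner order is decisive. Local asymptotic theory suggests the same order for a known smooth noise law in fixed dimension. Nygaard et al. [7] observed that outcome-preserving batch correction exaggerates significance, and Awan and Cai [8] showed that samples from a fitted model are distinguishable from real ones. Thams et al. [9] use rejection sampling, which is our matching simulator, to transfer tests between populations. Recent counterfactual generative models [10] learn the target distribution, which our simulators do not need to do.

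The constructions borrow from matching combined with regression [11], adaptive estimation [12], rerandomization [13], and Fourier estimates of Gaussian mixture scores [14]. The main impossibility proof uses Shannon's random codebooks. To our knowledge, the yields under an unknown noise law and the two transitions between them are new.

## 2 Background

### 2.1 Notation

The features, outcome and confounders are denoted by $X\in\mathbb R^p$, $Y$ and $A$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Total variation distance is $\mathrm{TV}\in[0,1]$. A vector $V$ is $\tau$-subgaussian if $Ee^{\langle x,V-EV\rangle}\le e^{\tau^2|x|^2/2}$ for all $x$. Limits are taken as $n\to\infty$, with $p=p_n$.

### 2.2 The anticausal mechanism

Let $Z\in\mathbb R^d$ be a fixed list of functions of $(Y,A)$, which we call the covariates. The basic case is $Z=(Y,A)$, but indicators, splines and interactions are allowed. The features follow

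$$X=\Gamma Z+W,\qquad W=V+G,\qquad G\sim\mathcal N(0,I_p),\tag{1}$$

where $Z,V,G$ are independent. Here $G$ is measurement noise, and $V$ is individual variation with arbitrary mean, shape and dependence among its coordinates. A *mechanism* $M$ consists of $\Gamma$ and the law of $V$. We let $\mathcal M_{p,\tau}$ be the set of mechanisms for which $V$ is $\tau$-subgaussian. The matrix $\Gamma$ is unrestricted.

### 2.3 Development and target populations

The covariates have law $P$ in the development population and law $Q$ in the target population. These laws are fixed, known and compactly supported, and $\mathrm{Cov}_P(Z)$ is nonsingular. The mechanism is unknown and common to both populations. We write $P_M$ and $Q_M$ for the resulting laws of a record $(Z,X)$.

One may take $Q$ to be a population in which $A$ and $Y$ are independent, or any deployment population. The setting of [3] is the following special case, which we call the *counterfactual target*. Take $Z=(Y,A)$, centered and with $\mathrm{Var}(Y)=1$, write $\Gamma=(\Gamma_{XY},\Gamma_{XA})$, and let $Q$ be the law of $(Y,0)$. Sampling from $Q_M$ then means sampling $(Y,X_c)$, where

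$$X_c=X-\Gamma_{XA}A=\Gamma_{XY}Y+W .$$

### 2.4 Simulators and their yield

A *simulator* $\mathcal S$ is a randomized map from $n$ records to $m=\lfloor cn\rfloor$ records that does not depend on $M$. The smallest possible error is

$$\varepsilon_n(c,\tau)=\inf_{\mathcal S}\ \sup_{M\in\mathcal M_{p,\tau}}\mathrm{TV}\big(\mathcal SP_M^{\,n},\,Q_M^{\,m}\big).$$

A rate $c>0$ is *attainable* if $\varepsilon_n(c,\tau)\to0$ for every fixed $\tau$. The *yield* is the supremum of the attainable rates, or zero if there are none. At an attainable rate, the level and power of every test, and the coverage of every confidence set, are asymptotically the same on simulated and on real target data.

## 3 Results

For a class $\mathcal F$ of nonnegative functions on $\mathbb R^d$, let

$$\kappa(\mathcal F)=\max\{c\ge0:\ c\,E_Q\psi\le E_P\psi\ \text{ for all }\psi\in\mathcal F\}.$$

Define $\kappa_{\rm reg}$, $\kappa_{\rm bal}$ and $\kappa_{\rm mat}$ by taking $\mathcal F$ to be, respectively, the squares of affine functions, the nonnegative convex functions, and all nonnegative locally bounded Borel functions. The classes are nested and contain the constant 1, so

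$$\kappa_{\rm mat}\le\kappa_{\rm bal}\le\kappa_{\rm reg}\le1 .$$

Also, $\kappa_{\rm mat}$ is the largest $c$ for which $cQ\le P$ as measures. We first evaluate these constants in the setting of [3].

**Theorem 1.** *For the counterfactual target, $\kappa_{\rm reg}=1-R^2$, where $R$ is the multiple correlation between $Y$ and $A$. If $Y$ is binary, then $\kappa_{\rm mat}=\min_yP(A=0\mid Y=y)$, and $\kappa_{\rm bal}$ is the supremum of the $c$ for which some retention probability $w(Y,A)\in[0,1]$ satisfies*

$$E[w\mid Y]=c,\qquad E[wA\mid Y]=0 .\tag{2}$$

The main result holds for arbitrary $P$ and $Q$ as in Section 2.3.

**Theorem 2.** *For every sequence $p=p_n$, the yield equals*

- *(a) $\kappa_{\rm reg}$, if $p/\log n\to0$;*
- *(b) $\kappa_{\rm bal}$, if $\limsup p/\log n>0$ and $p/n\to0$;*
- *(c) $\kappa_{\rm mat}$, if $\limsup p/n>0$.*

*Every rate below the yield is attained by simulators that do not depend on $\tau$. In cases (b) and (c), for every $c$ above the yield there is a finite $\tau$ such that $\limsup\varepsilon_n(c,\tau)=1$.*

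The proofs are in Supplementary Sections S1–S3. The three optimal simulators have a common form. They compute a least squares estimate $\hat\Gamma$ on a small pilot sample, choose a counterfactual covariate $Z_i^*$ for each remaining record, set

$$X_i^*=X_i+\hat\Gamma(Z_i^*-Z_i),\tag{3}$$

and keep a fraction of the records. Equation (3) is the counterfactual update used in [3]. It leaves the error $(\Gamma-\hat\Gamma)(Z_i-Z_i^*)$ in record $i$, and the simulators differ in how they choose $Z_i^*$ to hide this error.

1. *Matching* takes $Z_i^*=Z_i$, so the error vanishes.
2. *Mean balancing* arranges that $E[Z_i\mid Z_i^*]=Z_i^*$. The error is then centered and lies in a random direction, which cannot be detected when $p=o(n)$.
3. *Rerandomization* redraws all the $Z_i^*$ until their association with the estimated scores of the residuals resembles that of the $Z_i$. It needs the score function of $W$, which can be estimated when $p=o(\log n)$.

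The transitions are caused by the unknown shape of the noise. Suppose that $W$ is known to be Gaussian and $c<\kappa_{\rm reg}$. With high probability, some matrix with orthonormal rows maps the development design matrix, intercept included, to a freshly drawn target design matrix. Applying it to the feature matrix gives target data in any dimension, as in [6].

## 4 A single-confounder illustration

Let $Y=\pm1$ with equal probabilities. Let $AY$ be independent of $Y$ and equal to $1,0,-1$ with probabilities $0.7,0.2,0.1$. Then $R^2=0.6^2/0.8=0.45$. To satisfy (2) we can keep all records with $AY\in\{0,-1\}$, but only one seventh of those with $AY=1$. Hence

$$\kappa_{\rm reg}=0.55,\qquad\kappa_{\rm bal}=0.40,\qquad\kappa_{\rm mat}=0.20 .$$

The same study is thus worth 55%, 40% or 20% of its size in counterfactual records, depending on the number of features. With a continuous confounder, $\kappa_{\rm mat}=0$, and no positive counterfactual rate is attainable once $p$ is of order $n$.

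## 5 On the invalidity of plug-in adjustment

The causality-aware training features of [3] are $\hat X_{c,i}=X_i-\hat\Gamma_{XA}A_i$, with least squares coefficients fitted on all $n$ records. Residualization uses the residuals from regressing $X$ on $A$ alone. Neither is a valid simulator, even with Gaussian noise.

**Theorem 3.** *Take the counterfactual target with $R^2>0$, $V=0$ and $0<c\le1$. The total variation distance between $(Y_j,\hat X_{c,j})_{j\le m}$ and $m$ independent copies of $(Y,X_c)$ has a positive lower limit, and tends to one if $p\to\infty$. For residualized features, the distance tends to one whenever the first row of $\Gamma$ is fixed and its $Y$-coefficient is nonzero.*

The cause is that the variance of the estimated outcome effect is inflated by the factor $1+cR^2/(1-R^2)$. This is a version of the phenomenon reported in [7].

## 6 On the stability of arbitrary learners

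The corrected features extend the stability property established in [2, 3] for linear learners to all learners.

**Theorem 4.** *Take the counterfactual target, $p=o(n)$, and $c>0$ below the yield. Train any learner on the output of the simulator of Theorem 2, and apply it to $X^{ts}-\hat\Gamma_{XA}A^{ts}$, where $\hat\Gamma$ is the pilot estimate. The independent test record may come from any population with the same mechanism and with $E|A^{ts}|$ at most a fixed constant.*

*For any loss in $[0,1]$, the expected loss differs by $o(1)$ from that of the same learner trained on $m$ true counterfactual records and applied to $X_c^{ts}$. The convergence is uniform over learners, losses, test populations and $M\in\mathcal M_{p,\tau}$.*

The latter expected loss depends on the test population only through the law of $Y^{ts}$. Shifts in the association between confounders and outcome therefore have a vanishing effect. For binary $Y$, a simple recipe achieves this at any rate below $\kappa_{\rm bal}$: subsample according to (2), then apply the causality-aware formula with coefficients from a separate pilot sample.

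## 7 Final remarks

Regression adjustment, mean balancing and matching are usually viewed as competitors that trade efficiency against robustness to misspecification. Theorem 2 shows that each is optimal in its own range of dimensions, even when the linear model is correct. It also gives a second meaning to the factor $1-R^2$ of [3]. Residualization multiplies the signal by this factor, while the best low-dimensional simulator keeps the signal and multiplies the sample size by it.

The impossibility results concern validity for all downstream procedures at once, and a particular learner may still do well on data that fail this criterion. The value of $\tau$ in these results is fixed in $n$ but depends on $c$; we do not determine the best rate for one prescribed $\tau$. Unknown or unbounded covariate laws, and a growing number of covariates, also remain open.

---

# SUPPLEMENT

## S1 Preliminaries and proof of Theorem 1

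Let $b$ bound $|Z|$ under all covariate laws in use. Constants denoted by $C$ may depend on $P,Q,\tau$ and the chosen rates, but not on $n$, $p$ or $M$.

A ball of radius $x\sqrt p$ in $\mathbb R^p$ has volume at most $(2\pi ex^2)^{p/2}$. For $\xi\sim\mathcal N(0,I_p)$, $x>0$ and $y\in\mathbb R^p$,

$$\Pr(|\xi|>x\sqrt p)\le(\sqrt2\,e^{-x^2/4})^p,\qquad\Pr(|\xi-y|\le x\sqrt p)\le(\sqrt e\,x)^p.\tag{4}$$

The first bound follows from $Ee^{|\xi|^2/4}\le2^{p/2}$, and holds for every centered 1-subgaussian vector. The second follows from the volume bound.

We use Strassen's theorem [15] in the following form. If two compactly supported laws on $\mathbb R^d$ satisfy $E_{F'}\psi\le E_F\psi$ for all convex $\psi$, there is a coupling of $Z\sim F$ and $Z'\sim F'$ with $E[Z\mid Z']=Z'$.

**Lemma 1.** *Let $0<c<1$ and $\bar Q=cQ+(1-c)\delta_{z_0}$, where $z_0$ is chosen so that $\bar Q$ and $P$ have the same mean.*

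*(i) If $c<\kappa_{\rm reg}$, then $\mathrm{Cov}_{\bar Q}(Z)\prec\mathrm{Cov}_P(Z)$.*

*(ii) If $c\le\kappa_{\rm bal}$, there is a coupling of $Z\sim P$ and $Z^*\sim\bar Q$ with $E[Z\mid Z^*]=Z^*$.*

*Proof.* (i) For $v\ne0$, let $\psi(z)=\langle v,z-z_0\rangle^2$. As $E_P\psi>0$, we have $E_{\bar Q}\psi=cE_Q\psi<E_P\psi$. Subtract the common squared mean of $\langle v,Z-z_0\rangle$.

(ii) Let $\psi$ be convex and let $\ell$ be a supporting affine function at $z_0$. Then $\psi-\ell$ is nonnegative, convex and zero at $z_0$, so $E_{\bar Q}(\psi-\ell)=cE_Q(\psi-\ell)\le E_P(\psi-\ell)$. Since $E_{\bar Q}\ell=E_P\ell$, Strassen's theorem applies. ∎

We also use *thinning*. If $cQ\le F$, keep each record drawn from $F_M$ with probability $c\,(dQ/dF)(Z)$. The number kept is binomial with success probability $c$. Given that number, the kept records are independent draws from $Q_M$.

*Proof of Theorem 1.* For $\ell=\alpha+\beta Y+\langle\gamma,A\rangle$, we have $E_Q\ell^2=\alpha^2+\beta^2$ and $\min_\gamma E_P\ell^2=\alpha^2+\beta^2(1-R^2)$. This gives $\kappa_{\rm reg}$. The formula for $\kappa_{\rm mat}$ restates $cQ\le P$.

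If (2) holds and $\psi\ge0$ is convex, Jensen's inequality given $Y$ yields $E_P\psi\ge E[w\,\psi(Y,A)]\ge cE\psi(Y,0)$. Hence $c\le\kappa_{\rm bal}$.

Conversely, let $0<c<\kappa_{\rm bal}$. Take the coupling in Lemma 1(ii) and thin $Z^*$ from $\bar Q$ to $Q$. Given retention and $Z^*=(Y^*,0)$, the mean of $(Y,A)$ is $(Y^*,0)$. Since $Y^*$ is an endpoint of the range of $Y$, retention implies $Y=Y^*$. Therefore $w=\Pr(\text{retained}\mid Y,A)$ satisfies (2). ∎

## S2 Proof of Theorem 2: attainability

An invertible affine change of $Z$ preserves the model and the three constants. In this section we may thus assume $E_PZ=0$ and $\mathrm{Cov}_P(Z)=I_d$. All estimates are uniform over $\mathcal M_{p,\tau}$.

### S2.1 Matching, and a common reduction

Thinning attains every $c<\kappa_{\rm mat}$ in every dimension.

For the other two cases, choose $c'$ strictly between $c$ and the claimed yield, and form $\bar Q$ using $c'$. Set aside two pilot samples of size $n_0=\lceil\eta n\rceil$, where $\eta>0$ and $(1-2\eta)c'>c$. It suffices to turn the remaining records into the same number of records from $\bar Q_M$, with error $o(1)$. Thinning then gives at least $\lfloor cn\rfloor$ target records with probability tending to one. From now on, $n$ denotes the number of remaining records, so that $n_0\asymp n$.

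Fit $\hat\Gamma$ by least squares, with an intercept, on the first pilot, and put $\Delta=\Gamma-\hat\Gamma$. With probability tending to one, the centered Gram matrix of the pilot covariates is at least $n_0I_d/2$. Condition on such covariates. Then $\Delta=-\sum_i(W_i-EW)a_i^T$ for fixed vectors with $\sum_ia_ia_i^T\preceq2I_d/n_0$. As $W$ is $\sqrt{1+\tau^2}$-subgaussian,

$$Ee^{\langle T,\Delta\rangle}\le e^{C\|T\|^2/n}\ \text{ for all }T\in\mathbb R^{p\times d},\qquad E\|\Delta\|^2\le Cp/n .\tag{5}$$

### S2.2 Mean balancing when $p=o(n)$

Independently for each record, draw $Z_i^*$ given $Z_i$ from the coupling in Lemma 1(ii). Put $U_i=Z_i-Z_i^*$, which is bounded and centered given $Z_i^*$. By (3),

$$X_i^*=\Gamma Z_i^*+V_i+(G_i+\Delta U_i).$$

The $V_i$ are independent of the other variables on the right. It therefore suffices to compare $(Z_i^*,G_i+\Delta U_i)_{i\le n}$ with $(Z_i^*,G_i)_{i\le n}$. We use the second moment method, averaging over $\Delta$.

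Let $\delta=\sqrt{p/n}$ and $\mathcal B=\{\|\Delta\|^2\le\delta\}$, so that $\Pr(\mathcal B)\ge1-C\delta$. Restrict the law of the first collection to $\mathcal B$, and let $\Lambda$ be its density with respect to the law of the second. Under the second law, $E\Lambda=\Pr(\mathcal B)$. Integrating out the Gaussian variables gives

$$E\Lambda^2=E\Big[1_{\mathcal B}1_{\mathcal B'}\prod_{i\le n}\exp(U_i^THU_i')\Big],\qquad H=\Delta^T\Delta' .$$

Here $\Delta'$ is an independent copy of $\Delta$, with corresponding event $\mathcal B'$, and $U_i'$ is a conditionally independent copy of $U_i$ given $Z_i^*$.

Given $\Delta$ and $\Delta'$, the exponents are independent, centered, and bounded by $C\|H\|$. Let $\Xi$ be an independent $d\times d$ standard Gaussian matrix. Hoeffding's lemma gives

$$E\Lambda^2\le E\big[1_{\mathcal B'}e^{Cn\|H\|^2}\big]=E\big[1_{\mathcal B'}e^{\sqrt{2Cn}\,\langle\Xi,H\rangle}\big].$$

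Now $\langle\Xi,H\rangle=\langle\Delta'\Xi^T,\Delta\rangle$, and $\|\Delta'\Xi^T\|^2\le\delta\|\Xi\|^2$ on $\mathcal B'$. Integrating over $\Delta$ with (5),

$$E\Lambda^2\le Ee^{C\delta\|\Xi\|^2}=1+O(\delta).$$

Thus $E(\Lambda-1)^2=O(\delta)$. The total variation distance is at most $E|\Lambda-1|+\Pr(\mathcal B^c)$, which tends to zero. Every $c<\kappa_{\rm bal}$ is therefore attainable.

### S2.3 Rerandomization when $p=o(\log n)$

In this regime $C^p=n^{o(1)}$, and balls of radius $C\sqrt{\log n}$ have volume at most $n^{o(1)}$. Put $a=\sqrt{p\log n}$, so that $p=o(a)$ and $a=o(\log n)$. By (5), we may condition on a first pilot with $n\|\Delta\|^2\le a$.

The residuals are $\hat W_i=X_i-\hat\Gamma Z_i=W_i+\Delta Z_i$. We keep them and redraw the covariates. The goal is that the pairs $(Z_i^*,\hat W_i)$ be close to independent copies of $(Z^*,W+\Delta Z^*)$, with $Z^*\sim\bar Q$ independent of $W$. Equation (3) maps such pairs to records from $\bar Q_M$.

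Let $f$ be the density of $W$ and let $s=-\nabla f/f$ be its score. Since $f$ is a Gaussian mixture,

$$s(W)=E[G\mid W],\qquad\frac{f(W-x)}{f(W)}=E\big[e^{\langle x,G\rangle-|x|^2/2}\mid W\big].\tag{6}$$

In particular, $s(W)$ is centered and 1-subgaussian. Let $J=E[s(W)s(W)^T]$. Because $E[s(W)(W-EW)^T]=I_p$, the Cauchy–Schwarz inequality gives $(1+\tau^2)^{-1}I_p\preceq J\preceq I_p$.

**Lemma 2.** *From the second pilot one can construct $\hat s$, with $|\hat s|\le\log n$, such that $\int|\hat s-s|^2f\le n^{-1/16+o(1)}$ with probability tending to one.*

*Proof.* Let $\hat f$ be the Fourier inverse of the empirical characteristic function of the pilot residuals, restricted to $|\omega|^2\le\log n$. On this ball, the expected error in estimating the characteristic function of $W$ is at most $n_0^{-1/2}+b\|\Delta\||\omega|\le n^{-1/2+o(1)}$. Outside it, that characteristic function is bounded in modulus by $e^{-|\omega|^2/2}\le n^{-1/3}e^{-|\omega|^2/6}$. Integrating these bounds against $1+|\omega|$ gives

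$$E\big[\sup|\hat f-f|+\sup|\nabla\hat f-\nabla f|\big]\le n^{-1/3+o(1)}.$$

With probability tending to one, both suprema are thus at most $n^{-1/4}$.

Let $\hat s$ be the projection of $-\nabla\hat f/\max(\hat f,n^{-1/8})$ onto the centered ball of radius $\log n$. On the set $\Omega=\{f\ge2n^{-1/8},\ |s|\le\log n\}$,

$$|\hat s-s|\le\frac{|\nabla\hat f-\nabla f|+|s|\,|\hat f-f|}{\hat f}\le(1+\log n)\,n^{-1/8}.$$

By (4), the events $|W-EW|>C\sqrt{\log n}$ and $|s(W)|>\log n$ have probability at most $1/n$ for large $C$ and $n$. By the volume bound, the part of the ball $|w-EW|\le C\sqrt{\log n}$ where $f<2n^{-1/8}$ has probability at most $n^{-1/8+o(1)}$. Hence $\Pr(W\notin\Omega)\le n^{-1/8+o(1)}$. Since $\int|\hat s-s|^4f\le n^{o(1)}$, Cauchy–Schwarz on $\Omega^c$ completes the proof. ∎

Condition on such an $\hat s$. We next replace both experiments by exponential families for the covariates given the residuals.

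Let $F$ be $P$ or $\bar Q$; both have mean zero. For $Z\sim F$, the pair $(Z,W+\Delta Z)$ has density $L(z,w)=f(w-\Delta z)/f(w)$ with respect to $F\otimes f$. Compare it with the probability density

$$\tilde L(z,w)=e^{\langle\Delta z,\hat s(w)\rangle}\big/E_Fe^{\langle\Delta Z,\hat s(w)\rangle}.$$

By (6) and Jensen's inequality,

$$\|L-1-\langle\Delta z,s\rangle\|^2_{L^2(F\otimes f)}\le E_F\big[e^{|\Delta Z|^2}-1-|\Delta Z|^2\big]\le C\|\Delta\|^4 .$$

Also, $\tilde L=1+\langle\Delta z,\hat s\rangle+O(\|\Delta\|^2\log^2n)$ uniformly, and $\tilde L\ge1/2$ for large $n$. Lemma 2 now gives

$$\int\frac{(L-\tilde L)^2}{\tilde L}\,d(F\otimes f)\le n^{-17/16+o(1)}=o(1/n).$$

The $n$-fold products are therefore at total variation distance $o(1)$, and we may use $\tilde L$ for both the input and the target.

In both approximating experiments, the residuals are independent with the same density $f$. Put $\hat J=n^{-1}\sum_i\hat s(\hat W_i)\hat s(\hat W_i)^T$. Lemma 2 and Chebyshev's inequality give $\|\hat J-J\|\to0$ in probability. Define

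$$q_i=(n\hat J)^{-1/2}\hat s(\hat W_i),\qquad h=(n\hat J)^{1/2}\Delta,\qquad S(z)=\sum_{i\le n}q_iz_i^T,$$

where $z=(z_1,\dots,z_n)$. With probability tending to one, these are well defined and

$$\sum_iq_iq_i^T=I_p,\qquad\max_i|q_i|\le n^{-1/3},\qquad\|h\|^2\le2a .\tag{7}$$

Given the residuals, the covariates have law $F_h(dz)\propto e^{\langle h,S(z)\rangle}F^n(dz)$. It remains to turn $P_h$ into $\bar Q_h$ without knowing $h$.

Let $\bar\Sigma=\mathrm{Cov}_{\bar Q}(Z)$ and $D=I_d-\bar\Sigma$, which is positive definite by Lemma 1(i). Let $\varphi_D$ be the density of a $p\times d$ matrix with independent $\mathcal N(0,D)$ rows, and define $\varphi_I$ likewise. Given $z$, draw proposals $z^*\sim\bar Q^n$ until one is accepted, accepting with probability

$$\varphi_D\big(S(z)-S(z^*)\big)\big/\varphi_D(0).$$

**Lemma 3.** *If $z\sim P_h$, the law of the accepted $z^*$ is at total variation distance $o(1)$ from $\bar Q_h$, uniformly under (7).*

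*Proof.* Let $\Sigma_F$ be the covariance of $F$, and let $\xi_F$ have independent $\mathcal N(0,\Sigma_F)$ rows. Note that $\sum_i|q_i|^3\le pn^{-1/3}$. Following Lindeberg, replace the $z_i$ one at a time by Gaussian vectors with the same first two moments, and expand to third order. For any $\Psi$ whose third derivative has operator norm at most $n^{o(1)}$, this gives

$$|E_{F^n}\Psi(S)-E\Psi(\xi_F)|\le n^{-1/3+o(1)}.\tag{8}$$

Expanding the cumulant generating function of each $z_i$ gives

$$\log E_{F^n}e^{\langle h,S\rangle}=\tfrac12\langle h,h\Sigma_F\rangle+O(\|h\|^3n^{-1/3}).\tag{9}$$

Choose $r$ with $a=o(r^2)$ and $r^2=o(\log n)$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $\|u\|\le2r$ and to zero for $\|u\|\ge3r$, whose first three derivatives are bounded by a constant.

Put $\nu(u)=E_{\bar Q^n}\varphi_D(u-S)$. Since $D+\bar\Sigma=I_d$, (8) gives $|\nu-\varphi_I|\le n^{-1/3+o(1)}$. On the support of $\chi$ we have $\varphi_I\ge n^{-o(1)}$, so $\nu=(1+o(1))\varphi_I$ there.

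At a point with $S(z^*)=v$, the density of the accepted proposal with respect to $\bar Q^n$ is $\pi(v)=E_{P_h}[\varphi_D(S-v)/\nu(S)]$. By (9),

$$\pi(v)\ge(1-o(1))\,E_{P^n}\Psi_v(S),\qquad\Psi_v(u)=e^{\langle h,u\rangle-\|h\|^2/2}\,\chi(u)\,\frac{\varphi_D(u-v)}{\varphi_I(u)} .$$

The third derivative of $\Psi_v$ is bounded by $e^{O(p+r^2)}=n^{o(1)}$, uniformly in $v$. Applying (8) and completing the square,

$$E_{P^n}\Psi_v(S)=e^{\langle h,v\rangle-\langle h,h\bar\Sigma\rangle/2}\int\chi(u)\,\varphi_D(u-v-hD)\,du+o(1).$$

For $\|v\|\le r$ the integral is $1-o(1)$, because $\|h\|^2+p=o(r^2)$. Using (9) again,

$$\pi\ge(1-o(1))\,\frac{d\bar Q_h}{d\bar Q^n}-o(1)\quad\text{uniformly on }\{\|S\|\le r\}.\tag{10}$$

Under $\bar Q_h$, the $z_i^*$ are independent, with means of norm at most $b^2|h^Tq_i|$. By (7), $E\|S\|^2\le b^4\|h\|^2+b^2p=o(r^2)$. The set in (10) thus has $\bar Q_h$-probability $1-o(1)$. The total variation distance equals $\int(d\bar Q_h/d\bar Q^n-\pi)_+\,d\bar Q^n$, which tends to zero. ∎

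Averaging over the residuals and the pilots shows that every $c<\kappa_{\rm reg}$ is attainable. None of the three simulators uses $\tau$.

## S3 Proof of Theorem 2: impossibility

### S3.1 Rates above $\kappa_{\rm reg}$

Let $c>\kappa_{\rm reg}$, and choose an affine $\ell$ with $cE_Q\ell^2>E_P\ell^2$. Consider the mechanisms $X=G$ and $X=n^{-1/2}\ell(Z)e_1+G$, both of which have constant $V$. By the law of large numbers, the total variation distances between their input laws, and between their target laws, tend to

$$2\Phi\Big(\tfrac12\sqrt{E_P\ell^2}\Big)-1\qquad\text{and}\qquad2\Phi\Big(\tfrac12\sqrt{cE_Q\ell^2}\Big)-1,$$

where $\Phi$ is the standard normal distribution function. The second limit is larger. A simulator cannot increase total variation distance, so the triangle inequality gives $\liminf\varepsilon_n(c,\tau)>0$. This completes case (a).

### S3.2 Rates above $\kappa_{\rm bal}$ and $\kappa_{\rm mat}$

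We treat cases (b) and (c) together. The idea is to give $V$ so many possible values that a valid output must reuse the values in the input. Each output record is then a moved copy of an input record, and uncertainty about $\Gamma$ restricts how records can be moved.

Pass to a subsequence on which, for some $\alpha>0$, we have $p\ge\alpha\log n$ in case (b) and $p\ge\alpha n$ in case (c). Let $c$ exceed the claimed yield, and choose $\psi\ge0$ with

$$3\epsilon:=cE_Q\psi-E_P\psi>0 .$$

In case (b), approximation on the supports lets us take $\psi=\max_{l\le L}\ell_l$ with each $\ell_l$ affine. In case (c), approximation in $L^1(P+Q)$ lets us take $\psi$ Lipschitz.

For target covariates $z^*=(z_1^*,\dots,z_m^*)$, define a family $\mathcal W(z^*)$ of weight vectors. In case (b), it consists of the indicators of the sets $I_1,\dots,I_L$, where $j\in I_l$ if $l$ is the first index with $\ell_l(z_j^*)=\psi(z_j^*)$. In case (c), it is $\{-1,1\}^m$. In both cases, $n$, $m$ and the size of $\mathcal W(z^*)$ are at most $e^{O(p)}$.

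**Step 1: a random mechanism.** Let $B=\max(6,\lceil e^{3/\alpha}\rceil)$ and $N=B^p\ge n^3$. Let $t$ be a large constant. Draw $v_1,\dots,v_N$ independently from $\mathcal N(0,t^2I_p)$, and let $V$ be uniform on these points. Independently, give $\Gamma$ independent $\mathcal N(0,t^2/n)$ entries.

For a unit vector $u$, the average $N^{-1}\sum_k\exp(\langle u,v_k\rangle^2/(8t^2))$ has mean $2/\sqrt3$ and variance at most $\sqrt2/N$. It exceeds 2 with probability $O(1/N)$. The unit sphere has a $1/2$-net with at most $5^p$ points. Hence, with probability tending to one, the subgaussian Orlicz norm of $\langle u,V\rangle$ is at most $\sqrt8\,t$ on the net, and so at most $2\sqrt8\,t$ on the sphere. By the equivalence of the usual subgaussian conditions [16, Sections 2.5–2.6],

$$\Pr(M\in\mathcal M_{p,C_0t})\to1\tag{11}$$

for an absolute constant $C_0$.

**Step 2: a test that real target data pass.** Let $\mathcal T_M$ be the set of datasets $(z_j^*,x_j^*)_{j\le m}$ with the following two properties.

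- All $|z_j^*|\le b$, and $n^{-1}\sum_j\psi(z_j^*)\ge cE_Q\psi-\epsilon$.
- There are distinct indices $k_1,\dots,k_m$ such that the vectors $g_j=x_j^*-\Gamma z_j^*-v_{k_j}$ satisfy

$$\max_j|g_j|\le K\sqrt p,\qquad\max_{w\in\mathcal W(z^*)}\Big|\sum_jw_jg_j\Big|\le K\sqrt{np}.\tag{12}$$

In a real target sample, the indices drawn are distinct with probability at least $1-m^2/N$. The corresponding $g_j$ are independent standard Gaussian vectors, independent of $z^*$. By (4) and a union bound, there is a constant $K\ge1$, *not depending on $t$*, for which $Q_M^{\,m}(\mathcal T_M)\to1$ uniformly in the realized mechanism. Take $K$ large enough that the input noise also satisfies $\max_{i\le n}|G_i|\le K\sqrt p$ with probability tending to one.

We show that every simulator passes this test with probability tending to zero, averaged over $M$.

**Step 3: a passing output consists of moved copies.** The $n$ input indices are distinct with probability tending to one. We may thus sample them without replacement and, by symmetry, assume that

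$$X_i=\Gamma Z_i+v_i+G_i,\qquad i\le n .$$

The points $v_k$ with $k>n$ are then independent of the input and output. If $t>14KB^2$, the following hold with probability tending to one:

1. $b\|\Gamma\|\le\sqrt p$, $\ \max_i|G_i|\le K\sqrt p$, and $n^{-1}\sum_i\psi(Z_i)\le E_P\psi+\epsilon$;
2. $|v_i-v_{i'}|>8K\sqrt p$ for all distinct $i,i'\le n$;
3. $|x_j^*-v_k|>8K\sqrt p$ for all $j\le m$ and $k>n$.

Item 1 uses $E\|\Gamma\|^2=t^2pd/n=o(p)$. Items 2 and 3 involve at most $n^2+mN\le B^{2p}$ pairs. By (4), each pair fails with probability at most $(8K\sqrt e/t)^p$, and $8\sqrt e<14$.

Let $\iota(j)$ be the index of the input $X_i$ nearest to $x_j^*$. Suppose that items 1–3 hold and the output is in $\mathcal T_M$. Then $|x_j^*-v_{k_j}|\le2K\sqrt p$, so $k_j\le n$ by item 3. Also $|X_i-v_i|\le2K\sqrt p$ for all $i$. By item 2, $x_j^*$ is within $4K\sqrt p$ of $X_{k_j}$ and of no other input. Thus $k_j=\iota(j)$, and $\iota$ is injective.

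**Step 4: the moves cannot cancel.** Under the same conditions, injectivity and $\psi\ge0$ give

$$\sum_j\big[\psi(z_j^*)-\psi(Z_{\iota(j)})\big]\ge\epsilon n .\tag{13}$$

It follows that, for a constant $\beta>0$ not depending on $t$, some $w\in\mathcal W(z^*)$ satisfies

$$|y|\ge\beta n,\qquad\text{where } y=\sum_jw_j(Z_{\iota(j)}-z_j^*).\tag{14}$$

In case (b), the $j$th term of (13) is at most $\langle\nabla\ell_l,z_j^*-Z_{\iota(j)}\rangle$ for $j\in I_l$, so one of the $L$ indicators works. In case (c), the Lipschitz property bounds $\sum_j|Z_{\iota(j)}-z_j^*|$ below by a positive multiple of $n$. The same then holds for one of the $d$ coordinates, and we let $w_j$ be the sign of that coordinate.

**Step 5: moves that do not cancel are detected.** Let $\mathcal D$ be the $\sigma$-field generated by the input and output. Let $\mathcal A\in\mathcal D$ be the event that $\iota$ is injective and some $w\in\mathcal W(z^*)$ satisfies (14). On $\mathcal A$, take the first such $w$ in a fixed ordering, and set

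$$T=\sum_jw_j\big(x_j^*-\Gamma z_j^*-v_{\iota(j)}\big)=\sum_jw_j\big(x_j^*-X_{\iota(j)}\big)+\Gamma y+\sum_jw_jG_{\iota(j)} .$$

Outside an event of vanishing probability, Steps 3 and 4 and (12) show that passing the test implies both $\mathcal A$ and $|T|\le K\sqrt{np}$.

Given the input, the output carries no further information about $\Gamma$ or the $G_i$. Put $\rho=1/(1+t^2)$. Gaussian conditioning gives

$$G_i=\rho(X_i-\Gamma Z_i)+\zeta_i,$$

where the $\zeta_i$ are jointly independent of $(\mathcal D,\Gamma)$. Given $\mathcal D$, the vector $T$ is therefore the sum of $\Gamma y'$ and a term independent of $\Gamma$, where

$$y'=y-\rho\sum_jw_jZ_{\iota(j)},\qquad|y'|\ge(\beta-\rho b)n\ge\beta n/2$$

for large $t$.

Given $\mathcal D$, the rows of $\Gamma$ are independent Gaussian vectors with common precision matrix

$$\frac n{t^2}I_d+\rho\sum_iZ_iZ_i^T\ \preceq\ \frac{(1+b^2)n}{t^2}I_d .$$

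So $\Gamma y'$ is conditionally Gaussian with covariance $\sigma^2I_p$, where $\sigma^2\ge t^2\beta^2n/(4+4b^2)$. By (4), on $\mathcal A$,

$$\Pr\big(|T|\le K\sqrt{np}\mid\mathcal D\big)\le\left(\frac{2K\sqrt{e(1+b^2)}}{\beta t}\right)^{p}.$$

As $K$ and $\beta$ do not depend on $t$, this tends to zero for a sufficiently large fixed $t$.

All these bounds are uniform over simulators. The average over $M$ of $\mathrm{TV}(\mathcal SP_M^{\,n},Q_M^{\,m})$ thus tends to one uniformly in $\mathcal S$. By (11), $\varepsilon_n(c,C_0t)\to1$ along the subsequence. This completes the proof of Theorem 2. ∎

## S4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Consider

$$T=\Big(\sum_{j\le m}Y_j^2\Big)^{-1/2}\sum_{j\le m}Y_j\big(\hat X_{c,j}-\Gamma_{XY}Y_j\big),$$

which is defined with probability tending to one. Computed on true counterfactual data, it has law $\mathcal N(0,I_p)$.

Let $\tilde A_i$ be the residuals from the sample regression of $A$ on $(1,Y)$. Then

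$$\hat X_{c,j}-\Gamma_{XY}Y_j=G_j-\sum_{i\le n}G_i\tilde A_i^T\Big(\sum_{k\le n}\tilde A_k\tilde A_k^T\Big)^{-1}A_j .$$

Given the covariates, $T$ is thus $\mathcal N(0,\sigma_n^2I_p)$ for some $\sigma_n^2$. The cross term in $\sigma_n^2$ vanishes in the limit, since $m^{-1}\sum_{j\le m}Y_j\tilde A_j\to0$. With $\lambda=E[AY]$, we have $R^2=\lambda^T\mathrm{Cov}(A)^{-1}\lambda$ and, in probability,

$$\sigma_n^2\to1+c\,\lambda^T\big(\mathrm{Cov}(A)-\lambda\lambda^T\big)^{-1}\lambda=1+\frac{cR^2}{1-R^2}>1 .$$

The first coordinate of $T$ gives a positive lower limit for the distance. If $p\to\infty$, the statistic $|T|^2/p$ separates the two laws with probability tending to one.

For residualization, let $\gamma\ne0$ be the first entry of $\Gamma_{XY}$. By [3, Theorem 1] and the law of large numbers, the sample covariance of $Y$ with the first residualized feature tends to $(1-R^2)\gamma$. On true counterfactual data it tends to $\gamma$. ∎

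*Proof of Theorem 4.* Condition on the development data, the trained learner, $Z^{ts}$ and $V^{ts}$. The adjusted test input and $X_c^{ts}$ are then Gaussian with covariance $I_p$, and their means differ by $(\Gamma_{XA}-\hat\Gamma_{XA})A^{ts}$. Their total variation distance is at most the norm of this vector. By (5), exchanging them changes the expected loss by $O(\sqrt{p/n})+o(1)$, where the last term accounts for an ill-conditioned pilot.

The pair $(Y^{ts},X_c^{ts})$ is independent of the training data. Replacing the simulated training set by a true counterfactual sample therefore changes the expected loss by at most the simulator's error, which tends to zero. Neither bound depends on the learner or the loss, and both are uniform over the allowed test populations and mechanisms. ∎
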